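# Hiding topological order from noisy random-XZ tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-qubit $X$ and $Z$ measurements determine every real pure state, a fact that underlies a recent proposal for learning topological states with tensor networks. We show that any constant readout error rate $\xi>0$ can make such learning exponentially expensive, even at zero correlation length. For every nontrivial finite group $G$, we construct a real state in the phase of the $G$ quantum double model on an $L\times L$ torus that takes $\Omega(e^{c\xi L}/L^2)$ copies to tell from a particular trivial state, with constants depending on $G$. The bound is unconditional and covers adaptive single-qubit measurements in arbitrary real bases. A constant number of copies suffices if $\xi=0$ or if $Y$ can also be measured. For the toric code in a suitable single-qubit frame, with $L$ even, the cost is $(1-2\xi)^{-2L}$ up to a factor $O(L^2)$. For certain gapped chains of $n$ qubits it is exponential in $\xi n$. Finally, if learning parity with noise is hard, some real constant-depth states cannot be learned in polynomial time even from noiseless random-$XZ$ data.

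## I. Introduction

Tomography of a many-body state needs both a compact model and measurements that a device can perform well. Teng *et al.* [1] fit a matrix product state (MPS), by maximum likelihood, to snapshots in which each qubit is read out in a random basis, $X$ or $Z$. They prove that these measurements determine all real pure states. Under regularity assumptions, they also bound the asymptotic infidelity of the optimal fit by $O(\sqrt{n\chi^2/N})$, for $n$ qubits, bond dimension $\chi$ and $N$ snapshots. Their numerics recover a surface code state and a Rydberg spin liquid.

That work leaves open a rigorous treatment of readout errors, as well as the cost of finding the optimal fit. One might expect neither to matter for simple gapped states. With random Pauli measurements, local observables reveal such states, and readout noise changes the cost of estimating a local observable only by a constant factor.

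Here we show that this expectation fails once $Y$ is dropped. Completeness then guarantees that a local property affects the data, but it may affect only correlations that wind around the whole system, and weak noise erases those. We construct real states with this behavior in the phase of every untwisted finite gauge theory in two dimensions, Abelian or not. Earlier superpolynomial lower bounds for recognizing topological order [2,3] allow arbitrary measurements, but use a cryptographic assumption and a growing correlation range. Our sample bounds use neither. Appendix A compares the results in more detail.

Section II defines the measurements and gives a quantitative form of completeness. Section III states the lower bounds, and Sec. IV discusses their consequences. Appendices B–E contain the proofs.

## II. Real product measurements

*Measurements and noise.* A **real product protocol** measures the qubits of $N$ copies one at a time, each at most once, in a real orthonormal basis. The next qubit, which may belong to any copy, and its basis may depend on everything recorded so far. Each outcome is flipped independently with a known probability $\xi\in[0,1/2)$ before it is recorded. This is the noise model of Ref. [1, App. H], and both measurement schemes of Ref. [1] are special cases.

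Write $\lambda=1-2\xi$ and $|\alpha\rangle=\cos\alpha|0\rangle+\sin\alpha|1\rangle$. All such measurements of an $n$-qubit state $\Phi$ are described by

$$
f_\xi(\alpha)=2^n\langle\Phi|\bigotimes_{j=1}^n\Big(\lambda|\alpha_j\rangle\langle\alpha_j|+\tfrac{1-\lambda}{2}\Big)|\Phi\rangle .
$$

The value $f_\xi\equiv1$ corresponds to independent fair bits. To *distinguish* two known, equally likely states means to name the right one with probability at least $2/3$.

*Quantum double states.* Take a periodic square lattice of width $W\ge2$ and height $L\ge2$. The *cell* $(x,t)$ consists of the horizontal edge $(x,t)\to(x+1,t)$ and the vertical edge $(x,t)\to(x,t+1)$. A *row* consists of the $W$ cells with a given $t$. Kitaev's model for a finite group $G$ [4] has the real ground state

$$
|K_G\rangle\propto\sum_{h\in G^{WL}}\ \bigotimes_{e=(u\to v)}|h_u^{-1}h_v\rangle_e .
$$

*Stability of completeness.* The following upper bound is the benchmark for our examples.

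**Proposition 1 (Quantitative completeness).** *Suppose two real pure $n$-qubit states have reduced states at trace distance $\delta>0$ on some $k$ qubits. Then their random-$XZ$ snapshots have total variation distance at least $2^{-k}\lambda^n\delta$. Hence $O(4^k\lambda^{-2n}\delta^{-2})$ snapshots distinguish them.*

With perfect readout, a local difference of constant size is therefore detected from constantly many copies. The test uses all $n$ outcomes, which is why $n$, and not $k$, appears in the exponent of $\lambda$.

## III. Results

### A. Hiding a gauge theory

Below, $\Phi_1$ denotes the state for the trivial group, with the same $m$, $W$ and $L$.

**Theorem 1 (Hidden topological order).** *Let $G$ be a finite group and $m\ge2\lceil\log_2|G|\rceil+2$. There is a real state $\Phi_G$, with $m$ qubits per edge, that has the following properties.*

*(a) It is obtained from $K_G$ by adding real maximally entangled pairs between neighboring cells and applying one real isometry to every cell. It is a ground state of a real, translation-invariant, local commuting-projector Hamiltonian. For trivial $G$, it is the unique ground state and has constant circuit depth.*

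*(b) If any one row is left unmeasured, real product measurements of the other qubits give independent fair bits, even for $\xi=0$.*

*(c) Let $\kappa=(1+4\xi/m)^{-1/2}$. For every $\alpha$,*

$$
|f_\xi(\alpha)-1|\le\exp(8|G|W\kappa^L)-1 .
$$

*A real product protocol that distinguishes $\Phi_G$ from $\Phi_{G'}$, where $|G'|\le|G|$, needs*

$$
N\ge\frac{(1+4\xi/m)^L}{2560\,|G|^2W^2}. \tag{1}
$$

*The same bound holds for distinguishing $\Phi_G$ from the orthogonal real state $iY_j\Phi_G$, for any qubit $j$.*

*(d) If $|G|>1$, a number of copies independent of $W$ and $L$ distinguishes $\Phi_G$ from $\Phi_1$, using either random-$XZ$ measurements with $\xi=0$ or random Pauli measurements with any fixed $\xi<1/2$.*

On regions made of whole cells, part (a) gives $\Phi_G$ the topological entanglement entropy of $K_G$, namely $\ln|G|$ [5]. Equation (1) therefore also limits estimation of this entropy. For fixed $G$ and $W=L$, polynomially many copies can suffice only if $\xi=O(\log L/L)$.

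The idea is to make every real measurement outcome apply a *unitary* gate in a virtual circuit that runs around the torus. The outcome amplitude is the trace of this circuit. Ignoring a row cuts the circuit open, and all the gates cancel. Readout errors dephase the circuit in every row, which cuts it open gradually.

### B. Hiding the toric code

For $G=\mathbb Z_2$, no extra qubits are needed. Let $\Phi_{\rm tc}$ be obtained from $K_{\mathbb Z_2}$ by a Hadamard gate on each horizontal edge, followed by $\mathrm{diag}(1,i)$ on every edge. Every star and plaquette stabilizer becomes

$$
Z_{\rm left}Z_{\rm right}Y_{\rm up}Y_{\rm down},
$$

which is a real form of Wen's plaquette model [6].

**Theorem 2 (Exact exponent).** *Let $W$ be even. Then $\Phi_{\rm tc}$ is real, and there is a real depth-two state $\Phi_{\rm cl}$ on the same $2WL$ qubits such that any real product protocol needs*

$$
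N\ge\frac{(1-2\xi)^{-2L}}{160\,W^2}
$$

*copies to distinguish them. Measuring $O((1-2\xi)^{-2L})$ copies in the $Z$ basis suffices.*

In the usual frame, every star and plaquette is directly visible to $XZ$ measurements. Robustness to noise thus depends on the single-qubit frame, even among frames in which the state is real.

### C. Gapped chains with noisy readout

On a narrow torus the exponent becomes extensive, and topological order plays no role.

**Corollary 1 (Extensive cost).** *For $n=8L$, there are two orthogonal real MPS of constant bond dimension, each the unique ground state of a local commuting-projector Hamiltonian on a ring, that no real product protocol distinguishes with fewer than $(1+2\xi)^{n/8}/10240$ copies. Their reduced states on a constant number of qubits are orthogonal.*

For $\xi\le1/4$, the factor $\lambda^{-2n}=e^{\Theta(\xi n)}$ in Proposition 1 is therefore optimal up to the constant in the exponent. Moreover, an estimate with squared overlap above $1/2$ distinguishes two orthogonal states. At fixed $\xi>0$, no estimator using these measurements can have a sample bound polynomial in $n$ and $\chi$ for all such states.

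### D. Gapped chains with perfect readout

At $\xi=0$, a computational obstruction remains. In *learning parity with noise* (LPN), one must recover $a\in\mathbb F_2^r$ from independent samples $(u,u\cdot a+e)$, where $u$ is uniform and $e=1$ with probability $\eta$. This is conjectured to take superpolynomial time for every constant $\eta\in(0,1/2)$; see Ref. [7].

**Theorem 3 (Computational hardness).** *For $n=3r$ with $r\ge3$, there are orthonormal real MPS $\{\psi_a:a\in\mathbb F_2^r\}$ of bond dimension at most four. Each has constant circuit depth and is the unique ground state of a local commuting-projector Hamiltonian on a ring. With perfect readout:*

*(a) $O(\log n)$ random Pauli snapshots determine $a$ in polynomial time, with high probability.*

*(b) Maximum likelihood over this family determines $a$ from $O(n)$ random-$XZ$ snapshots, with high probability.*

*(c) Suppose a polynomial-time algorithm, given independent random-$XZ$ snapshots of any $\psi_a$, outputs with probability at least $2/3$ an MPS of squared overlap at least $2/3$ with $\psi_a$. Then LPN with $\eta=10^{-3}$ can be solved in polynomial time.*

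## IV. Discussion and outlook

These examples are consistent with the theorems of Ref. [1], but they limit how those theorems can be strengthened. Assuming a gap and constant bond dimension does not give robustness to readout errors. Under the LPN assumption, it does not give an efficient optimizer either. Nor can local shadow regularization separate the states $\Phi_G$, since by Theorem 1(b) they agree on every local observable that it can estimate.

For all our examples, adding the $Y$ basis removes the difficulty. This is a reason to measure $Y$ even when the target is known to be real.

Two questions remain. We do not know whether twisted gauge theories or general real string-net models have similar representatives. We also do not know whether recognizing topological order on an $L\times L$ torus can cost $e^{\Omega(\xi L^2)}$ copies.

## Appendix A: Relation to previous works

1. *Hardness of recognizing phases.* References [2,3] hide phases from all efficient quantum algorithms using pseudorandom circuits. Superpolynomial hardness there needs correlation range $\omega(\log n)$. We restrict the measurements, and obtain an information-theoretic bound for two known states of constant correlation range.

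2. *Locally indistinguishable distributions.* Kumar *et al.* [8] prove hardness in a local statistical query model. They note that a symmetry-protected chain measured in its symmetric basis is an example. Theorem 1 covers all real bases at once, with adaptive choices and unrestricted processing of the noisy data.

3. *Real data hiding.* The mixed states $(1\pm Y\otimes Y)/4$ cannot be distinguished by local real measurements [9,10]. Purity excludes this exact ambiguity [1]. It is also known that a global phase of GHZ type can be exponentially hard to see with random local settings; see, e.g., Ref. [11]. Our pairs are pure, and they differ on a constant number of qubits.

4. *Measurement-based computation.* The virtual-circuit picture, including the uniformity of outcomes along a unitary wire, comes from Ref. [12]. Negari, Sahu and Hsieh [13] map measurements of the toric code to Ising-symmetric circuits, and Theorem 2 uses the unitary case of that map. Our quaternion chains are fixed points of the time-reversal-protected Haldane phase [14]. What we add is the pointwise noise estimate of Lemma 2, the real qubit construction for arbitrary $G$, and the resulting sample bounds.

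5. *Learning distributions.* Embedding LPN in a simple generative model goes back to Ref. [15], and Ref. [16] does so for quantum circuits measured in one basis. Theorem 3 simulates a tomographically complete measurement, on shallow states that are efficiently learnable from Pauli data [17].

### Scope and limitations

Our results are worst-case statements with periodic boundaries. They say nothing against the particular planar and Rydberg states simulated in Ref. [1]. The sample bounds do not cover entangling measurements. Theorem 3(c) is conditional, and it concerns independent uniformly random settings only.

## Appendix B: Noisy measurements of circuit states

This appendix proves the estimate behind Theorems 1 and 2. Operators on a finite-dimensional Hilbert space $V$ carry the Hilbert–Schmidt inner product, and $\mathrm{Ad}_U(M)=UMU^\dagger$. If $J^\dagger=-J$ and $J^2=-1$, then $E_J=(1+\mathrm{Ad}_J)/2$ is the orthogonal projector onto the operators commuting with $J$.

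**Definition 1 (Circuit state).** For each edge type $s=(\tau,x)$, where $\tau$ is horizontal or vertical and $x\in\mathbb Z_W$, choose a list $J_{s,1},\dots,J_{s,m}$ of such operators. Let $P_s$ project orthogonally onto the commutant of the list. We require that:

- (C1) lists with the same $\tau$ and different $x$ commute with each other;
- (C2) $E_{J_{s,1}}\cdots E_{J_{s,m}}=P_s$;
- (C3) all the $P_s$ commute.

Assign list $s$ to the $m$ qubits of every edge of type $s$. Order the qubits row by row and edge by edge, with horizontal edges first in each row. The circuit state has amplitudes

$$
\Phi(b)\propto\mathrm{Tr}\big(J_1^{b_1}\cdots J_n^{b_n}\big).
$$

We also define

$$
\zeta(z)=\mathrm{Tr}\prod_s\big[P_s+z(1-P_s)\big].
$$

The projector $\Pi=\prod_sP_s$ fixes the identity operator, so $\zeta(0)=\mathrm{Tr}\,\Pi\ge1$.

Contracting qubit $j$ with $\langle\alpha_j|$ replaces $J_j^{b_j}$ by the unitary $e^{\alpha_jJ_j}$. The opposite outcome multiplies this unitary by $\pm J_j$. Since $|\mathrm{Tr}\,U|^2=\mathrm{Tr}\,\mathrm{Ad}_U$, averaging over readout errors gives

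$$
f_\xi(\alpha)=\frac{\mathrm{Tr}(\mathcal T_1\cdots\mathcal T_n)}{\zeta(0)},\qquad
\mathcal T_j=E_j+\lambda O_j(1-E_j). \tag{B1}
$$

Here $E_j=E_{J_j}$, and $O_j=\mathrm{Ad}_{\exp(\alpha_jJ_j)}$ is a unitary commuting with $E_j$. The normalization follows by setting $\lambda=0$, where $f=1$ and the product is $\Pi$. This also shows that $\Phi$ is nonzero. Equation (B1) remains valid with a different $\lambda$ on each qubit.

Each $\mathcal T_j$ on an edge of type $s$ is an average of unitaries that fix the range of $P_s$ pointwise. Hence

$$
\mathcal T_jP_s=P_s\mathcal T_j=P_s,\qquad \mathcal T_j\Pi=\Pi\mathcal T_j=\Pi. \tag{B2}
$$

**Lemma 1 (Contraction on one edge).** *Let $B=\mathcal T_1\cdots\mathcal T_m$ be the product on an edge of type $s$. For all angles,*

$$
\|B(1-P_s)\|\le\kappa_m:=\Big(1+\frac{\lambda^{-2}-1}{m}\Big)^{-1/2}.
$$

*Proof.* We use a telescoping argument of the kind behind the detectability lemma [18]. Take $v_m$ with $P_sv_m=0$. Set $v_{j-1}=\mathcal T_jv_j$ and $\delta_j=\|(1-E_j)v_j\|$. Orthogonality gives

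$$
\|v_m\|^2=\|v_0\|^2+(1-\lambda^2)\sum_j\delta_j^2 .
$$

Expanding the recursion gives

$$
v_0=E_1\cdots E_mv_m+\lambda\sum_jE_1\cdots E_{j-1}O_j(1-E_j)v_j .
$$

The first term vanishes by (C2), so $\|v_0\|^2\le m\lambda^2\sum_j\delta_j^2$. Substituting this in the first identity proves the claim. ∎

**Lemma 2 (Pointwise uniformity).** *If one row of a circuit state is unmeasured, all real product measurements of the rest are uniform. Moreover, for all $\alpha$ and all $\kappa\in[\kappa_m,1]$,*

$$
|f_\xi(\alpha)-1|\le\frac{\zeta(\kappa^L)}{\zeta(0)}-1 .
$$

*Proof.* Tracing out a row amounts to setting $\lambda=0$ on it. Its factor in Eq. (B1) is then $\Pi$, and Eq. (B2) gives $f=1$.

For the bound, let $\Lambda_s=P_s+\kappa(1-P_s)$. Each edge operator factors as

$$
B=C\Lambda_s=\Lambda_sC,\qquad C=P_s+\kappa^{-1}B(1-P_s).
$$

By Eq. (B2) and Lemma 1, $\|C\|\le1$ and $C\Pi=\Pi C=\Pi$. By (C1) and (C2), the operators $C$ and $\Lambda_s$ of different horizontal edges in a row commute. The same holds for vertical edges.

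Move the horizontal $C$'s to the left and the vertical ones to the right. Row $t$ then contributes $C_t\Lambda C_t'$, where $C_t,C_t'$ are contractions and $\Lambda=\prod_s\Lambda_s$ is positive by (C3).

All these operators commute with $\Pi$ and act as the identity on its range, which contributes $\zeta(0)$ to the trace. Let $\Lambda_\perp=\Lambda(1-\Pi)$. Hölder's inequality for Schatten norms bounds the remaining contribution:

$$
\Big|\mathrm{Tr}\prod_{t=1}^LC_t\Lambda_\perp C_t'\Big|\le\mathrm{Tr}\,\Lambda_\perp^L=\zeta(\kappa^L)-\zeta(0).\qquad∎
$$

Because the bound holds at every $\alpha$, it also controls adaptive protocols.

**Lemma 3 (Adaptive protocols).** *If two states both satisfy $|f_\xi-1|\le\varepsilon$ everywhere, a real product protocol needs $N\ge1/(10\varepsilon^2)$ copies to distinguish them.*

*Proof.* We may fix the protocol's private randomness and let it measure every qubit. Its record then determines all the bases used. On maximally mixed inputs the record is uniform, and we write $\mathbb E$ for the uniform average.

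For either state, the likelihood ratio of the record is $\prod_{c=1}^Nf_c$, where $f_c$ is $f_\xi$ evaluated at the vectors recorded on copy $c$. For every set $S$ of copies, $\mathbb E\prod_{c\in S}f_c=1$. Indeed, this is the total probability when the copies outside $S$ are replaced by maximally mixed states.

Since $0\le f_c^2\le2f_c-1+\varepsilon^2$, expanding the product yields

$$
\mathbb E\prod_cf_c^2\le\mathbb E\prod_c(2f_c-1+\varepsilon^2)=(1+\varepsilon^2)^N .
$$

By Cauchy–Schwarz, each record distribution is within total variation distance $\frac12(e^{N\varepsilon^2}-1)^{1/2}$ of uniform. Distinguishing the states requires distance at least $1/3$ between the two. Therefore $N\varepsilon^2\ge\ln(10/9)>1/10$. ∎

## Appendix C: Quantum double states as circuit states

### C.1 An exact twirl from binary choices

Let $\mathbb H$ denote the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$. The next lemma provides real lists satisfying (C2).

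**Lemma 4 (Quaternionic twirl).** *Let $\mathcal B$ be a unital real matrix algebra of dimension $d$, closed under transposition. Suppose it commutes with an action of $\mathbb H$ in which $\mathbf i,\mathbf j$ are orthogonal matrices. Let $\mathcal A$ be the algebra that they generate together. For $m\ge2\lceil\log_2d\rceil+2$, there are antisymmetric $J_1,\dots,J_m\in\mathcal A$, with $J_l^2=-1$, such that $E_{J_1}\cdots E_{J_m}$ is the orthogonal projector onto the commutant of $\mathcal A$.*

*Proof.* We list the projectors in the order in which they act. Regard $\mathbf i$ as the imaginary unit, which makes the underlying real space a complex Hilbert space. First apply $E_{\mathbf i}$, the projector onto complex-linear operators.

The algebra $\mathcal C=\mathcal B+\mathbf i\mathcal B$ is a complex $*$-algebra of dimension at most $d$. Thus $\mathcal C\cong\bigoplus_cM_{d_c}(\mathbb C)$ with $\sum_cd_c\le d$. Choose an orthonormal basis in each block, and number the resulting minimal projections $p_0,p_1,\dots$. For $1\le l\le\lceil\log_2d\rceil$, define

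$$
s_l=\sum_a(-1)^{l\text{-th bit of }a}\,p_a .
$$

The operator $\mathbf is_l$ is real antisymmetric and squares to $-1$. On complex-linear $M$, it gives $E_{\mathbf is_l}(M)=(M+s_lMs_l)/2$. The product of these maps is $M\mapsto\sum_ap_aMp_a$.

Repeat this with the Fourier basis in each block. The second dephasing sends each $p_a$ in block $c$ to $1/d_c$ times the identity of that block. Together, the two dephasings remove coherences between blocks and completely depolarize each factor $\mathbb C^{d_c}$, leaving its multiplicity space untouched. The product so far is therefore the orthogonal projector onto the commutant of $\mathcal C$.

Conjugation by $\mathbf j$ preserves $\mathcal C$, so it commutes with this projector. Applying $E_{\mathbf j}$ now gives the projector onto the commutant of $\mathcal A$. Repeat $\mathbf j$ to reach length $m$. ∎

Any operator commuting with the list is fixed by this product. Hence the list and $\mathcal A$ have the same commutant. All these statements persist after complexification.

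### C.2 Proof of Theorem 1

*Construction.* Take $V=(\mathbb R^G\otimes\mathbb H)^{\otimes W}$, and label the group factors by $h\in G^W$. We use the following operators:

- $R_{x,g}$ sends $h_x$ to $h_xg^{-1}$.
- $D_{x,g}$ projects onto $h_x^{-1}h_{x+1}=g$.
- $\ell_{x,q}$ and $r_{x,q}$ act on the $x$-th quaternion factor by $y\mapsto qy$ and $y\mapsto y\bar q$.

For $\mu=(g,q)\in G\times\{1,\mathbf i,\mathbf j,\mathbf k\}$, put

$$
a_\mu=R_{x,g}\,\ell_{x,q}\quad\text{(vertical)},\qquad
a_\mu=\sqrt{|G|}\,D_{x,g}\,r_{x,q}\quad\text{(horizontal)}.
$$

For each edge type $s$, these $4|G|$ operators form a basis of an algebra as in Lemma 4, with $d=|G|$. Choose the lists from that lemma, in the same way for every $x$, and let $\Phi_G$ be the resulting state. Its amplitudes are traces of real matrices. Conditions (C1) and (C2) hold by construction, and we check (C3) below.

*Part (a).* Write $J^b=J_{s,1}^{b_1}\cdots J_{s,m}^{b_m}$. Then

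$$
2^{-m}\sum_bJ^bMJ^{b\dagger}=P_s(M)=\frac1{4|G|}\sum_\mu a_\mu Ma_\mu^\dagger .
$$

The first equality is (C2). The second holds because the right side averages over the quaternion group, and either averages over $G$ or dephases with respect to the $D_{x,g}$.

Expand $J^b=\sum_\mu w_{b\mu}a_\mu$ with real coefficients. The maps $M\mapsto a_\mu Ma_\nu^\dagger$ are linearly independent, so $w^{\mathsf T}w=\frac{2^m}{4|G|}\mathbb 1$. Thus $\Phi_G$ is the image, under a real isometry on every edge, of the state with amplitudes $\mathrm{Tr}\prod_ea_{\mu_e}$.

This trace factorizes. In the group factor, insert a sum over $h\in G^W$ in each row. The result counts vertex labelings with $g_e=h_u^{-1}h_v$ on every edge, so it is proportional to $K_G$.

Column $x$ of the quaternion factor contributes $\mathrm{Tr}\prod_tr_{p_t}\ell_{q_t}$, where $p_t,q_t$ are the quaternion labels in cell $(x,t)$. Since

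$$
\mathrm{Tr}(r_p\ell_q)=4\,\mathrm{Re}\,p\ \mathrm{Re}\,q, \tag{C4}
$$

the sixteen matrices $r_p\ell_q/2$ are an orthonormal basis of $M_4(\mathbb R)$. Change to the basis of matrix units by a real orthogonal map on each cell. The trace becomes a product of Kronecker deltas, describing one maximally entangled pair between each two consecutive cells. This is the claimed preparation.

Kitaev's terms and the projectors onto these pairs are real commuting projectors. Transport them through the cell isometries, and add the projector onto the image of each isometry. Minus their sum is the required Hamiltonian. For trivial $G$, the pairs and the isometries fix the state uniquely.

*Parts (b) and (c).* A basis of operators on $V$ is

$$
|h\rangle\langle kh|\otimes\prod_x\ell_{x,q_x}r_{x,p_x},\qquad h,k\in G^W,\quad (kh)_x=k_xh_x .
$$

The vertical projector at $x$ averages over $h_x$ at fixed $k$, and keeps only $q_x=1$. It is a rank-one projector on the $4|G|$-dimensional factor labeled by $(h_x,q_x)$.

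The horizontal projector at $x$ is diagonal in $(k,p)$. It keeps exactly the elements with $k_x=k_{x+1}$ and $p_x=1$. This proves (C3) and shows that $\zeta(0)=|G|$.

The vertical projectors contribute $[1+(4|G|-1)z]^W$ to $\zeta(z)$. A sequence $k$ is determined by $k_1$ and its $W$ successive differences, so the horizontal projectors contribute at most $|G|$ times the same quantity. Hence

$$
\zeta(z)/\zeta(0)\le[1+(4|G|-1)z]^{2W}\le e^{8|G|Wz}.
$$

Since $\lambda^{-2}\ge1+4\xi$, we have $\kappa\ge\kappa_m$. Lemma 2 now gives (b) and the pointwise bound in (c).

That bound also holds for $\Phi_{G'}$. It holds for $iY_j\Phi_G$ too, because $iY_j$ shifts $\alpha_j$ by $\pi/2$. This last state is real and orthogonal to $\Phi_G$, since $iY_j$ is real and antisymmetric.

Put $y=8|G|W\kappa^L$, so that Eq. (1) reads $N\ge1/(40y^2)$. For $y>1$ this is trivial. For $y\le1$ it follows from Lemma 3 and $e^y-1\le2y$.

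*Part (d).* In $K_G$, the label of an edge is uniformly distributed and is determined by the other edges of a plaquette. By Eq. (C4), a quaternion label is likewise uniform and determined by the others of its type. The reduced state of one edge of $\Phi_G$ is therefore maximally mixed on a subspace of dimension $4|G|$.

The projector onto the corresponding four-dimensional subspace for $\Phi_1$ has expectation $1$ in $\Phi_1$, and at most $1/|G|\le1/2$ in $\Phi_G$. At $\xi=0$, apply Proposition 1 with $k=m$ and $\delta\ge1/2$.

With Pauli measurements, expand this projector in its at most $4^m$ Pauli strings. Each string is measured with probability at least $3^{-m}$, and noise multiplies its mean by a known factor of at least $\lambda^m$. A number of snapshots depending only on $m$ and $\xi$ therefore suffices. ∎

### C.3 Proof of Theorem 2

Take $V=(\mathbb C^2)^{\otimes W}$ and $m=1$, so that $\kappa_m=\lambda$. Use $J=iX_x$ on vertical edges and $J=iZ_xZ_{x+1}$ on horizontal edges. Conditions (C1) and (C2) are immediate. Condition (C3) holds because every $P_s$ is diagonal in the Pauli basis.

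For $G=\mathbb Z_2$, we have $R_{x,g}=X_x^g$ and $\sum_g(-1)^{gb}D_{x,g}=(Z_xZ_{x+1})^b$. The trace formula for $K_G$ above therefore identifies this circuit state with $\Phi_{\rm tc}$.

An amplitude is nonzero only if each $X_x$ occurs an even number of times and all $W$ bond operators occur with equal parity. Since $W$ is even, the number of factors of $i$ is then even. The state is thus real.

Define $\Phi_{\rm cl}$ by using $iZ_x$ on horizontal edges instead. It is a product of $W$ cluster rings, whose amplitudes are traces of $SU(2)$ matrices and hence real. The four matrices $(iZ)^b(iX)^{b'}/\sqrt2$ are orthonormal. Each ring is therefore a ring of Bell pairs followed by a two-qubit unitary on every cell, so it has depth two.

Counting Pauli operators gives $\zeta(z)/\zeta(0)\le(1+z)^{2W}$ for both states. Lemma 2 gives $|f_\xi-1|\le e^y-1$ with $y=2W\lambda^L$. As before, Lemma 3 yields $N\ge1/(40y^2)$, which is the stated bound.

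For the upper bound, consider the product of $Z$ over the $L$ horizontal edges with a fixed $x$. It equals $1$ on $\Phi_{\rm cl}$, where $Z_x$ must occur an even number of times in the trace. It anticommutes with the product of $Y$ over the horizontal edges of one row. The latter stabilizes $\Phi_{\rm tc}$, being the image of a closed $Z$ loop of $K_{\mathbb Z_2}$. The recorded parity thus has mean $\lambda^L$ in one state and $0$ in the other, and $O(\lambda^{-2L})$ copies distinguish them. ∎

## Appendix D: Stability of tomographic completeness

For a vector $u$ on $k$ qubits, let $u_s(b)$ be its amplitude for outcome $b$ in the setting $s\in\{X,Z\}^k$.

**Lemma 5 (Overlap of outcome amplitudes).** *For all real vectors $u,v$,*

$$
\sum_{s,b}|u_s(b)v_s(b)|\ge\|u\|\,\|v\|.
$$

*Proof.* The case $k=0$ is an equality. For the inductive step, normalize $u$ and $v$. Let $u_0,u_1,u_+,u_-$ be the contractions of $u$ with the four outcome vectors of the first qubit, and similarly for $v$. By induction, the sum is at least $A+B$, where

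$$
A=\|u_0\|\|v_0\|+\|u_1\|\|v_1\|,\qquad B=\|u_+\|\|v_+\|+\|u_-\|\|v_-\|.
$$

Let $(x,z)$ and $(x',z')$ be the Bloch coordinates of the first qubit in $u$ and $v$. Both lie in the unit disk, so

$$
2A^2=1+zz'+\sqrt{(1-z^2)(1-z'^2)}\ge1+zz'+|xx'|.
$$

Similarly, $2B^2\ge1+xx'+|zz'|$. Thus $A^2+B^2\ge1$, and so $A+B\ge1$. ∎

*Proof of Proposition 1.* For real $k$-qubit vectors $\psi,\phi$, set $u=\psi+\phi$ and $v=\psi-\phi$, as is standard in real phase retrieval [19]. Lemma 5 becomes

$$
\sum_{s,b}|\psi_s(b)^2-\phi_s(b)^2|\ge\|u\|\|v\|=\|\psi\psi^{\mathsf T}-\phi\phi^{\mathsf T}\|_1 .
$$

Now fix a setting on the other $n-k$ qubits of the two given states. Each outcome leaves a pair of unnormalized real vectors on the $k$ qubits. Apply the inequality to each pair and sum over outcomes. By the triangle inequality, the right sides sum to at least $2\delta$. Averaging over all settings gives total variation distance at least $2^{-k}\delta$ when $\xi=0$.

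The inverse of the one-bit noise matrix has $\ell_1$ operator norm $1/\lambda$. Noise on $n$ bits therefore leaves at least a fraction $\lambda^n$ of this distance. Hoeffding's inequality gives the sample bound. ∎

*Proof of Corollary 1.* Take the trivial group and $W=m=2$, and compare $\Phi_1$ with $iY_j\Phi_1$. Theorem 1(a) gives the Hamiltonians and the constant bond dimension, and Eq. (1) gives the lower bound.

Let $Q$ be the product of the constantly many Hamiltonian projectors that touch qubit $j$. The vector $QY_j\Phi_1$ satisfies every term and is orthogonal to the unique ground state, so it is zero. Since $Q\Phi_1=\Phi_1$, the two reduced states on the support of $Q$ are orthogonal. ∎

## Appendix E: Proof of Theorem 3

### E.1 The states

Let $\sigma_t=(-1)^{a_t}$ and $q=(1+2\mathbf i+3\mathbf j+5\mathbf k)/\sqrt{39}$. On $r$ cells of three qubits, define

$$
\psi_a(b)=2^{1-n/2}\,\mathrm{Re}\Big[q\prod_{t=1}^r(\sigma_t\mathbf i)^{b_{t1}}\,\mathbf i^{\,b_{t2}}\,(\sigma_t\mathbf j)^{b_{t3}}\Big].
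$$

Multiplication on $\mathbb H=\mathbb R^4$ makes this a real MPS of bond dimension at most four.

Up to signs, the eight quaternions of a cell are two copies of an orthonormal basis of $\mathbb H$. This remains true when $q$ is absorbed into the first cell, and it gives the normalization. Represent $\mathbb H$ in $M_2(\mathbb C)$, where $\mathrm{Re}=\frac12\mathrm{Tr}$. Then $\psi_a$ is a ring of Bell pairs followed by an isometry on each cell. Constant depth and the parent Hamiltonian follow as in Appendix C.

On the first two qubits of cell $t$, the amplitudes obey

$$
\psi_a(11)=-\sigma_t\psi_a(00),\qquad \psi_a(10)=\sigma_t\psi_a(01).
$$

Equivalently,

$$
Y_{t1}Y_{t2}\,\psi_a=\sigma_t\psi_a . \tag{E1}
$$

The states are therefore orthogonal. A random Pauli snapshot reveals a given $a_t$ with probability $1/9$, and a union bound proves (a).

By Eq. (E1) and Proposition 1 with $k=2$, the snapshots of distinct states have total variation distance at least $1/4$. Their Bhattacharyya coefficient is then at most $\sqrt{15/16}$. A given wrong secret has likelihood at least that of $a$ with probability at most $(15/16)^{N/2}$. A union bound over the $2^r$ secrets proves (b).

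### E.2 Generating snapshots from noisy parities

Encode the basis and outcome of each qubit by $c\in\mathbb Z_4$, corresponding to the vector $|c\pi/4\rangle$. Even values are $Z$ outcomes and odd values are $X$ outcomes.

We work with quaternions modulo sign and identify $\mathcal K=\{1,\mathbf i,\mathbf j,\mathbf k\}$ with $\mathbb F_2^2$. The quaternions $u=e^{\pi\mathbf i/4}$ and $v=e^{\pi\mathbf j/4}$ normalize $\mathcal K$.

A cell with record $c=(c_1,c_2,c_3)$ contributes $\gamma(c)=u^{c_1+c_2}v^{c_3}$ if $a_t=0$. If $a_t=1$, it contributes

$$
u^{-c_1+c_2}v^{-c_3}=\pm\,\beta(c)\gamma(c),\qquad
\beta(c)=\begin{cases}\mathbf i^{\,c_1},&c_3\text{ even},\\ \mathbf i^{\,c_2}\mathbf j,&c_3\text{ odd}.\end{cases}
$$

Here we used $u\mathbf ju^{-1}=\mathbf i\mathbf j$. Each element of $\mathcal K$ has exactly 16 preimages under $\beta$.

For a full record $c=(c^{(1)},\dots,c^{(r)})$, put $F_0=1$ and define

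$$
F_t=\gamma(c^{(1)})\cdots\gamma(c^{(t)}),\qquad
d_t=F_{t-1}\beta(c^{(t)})F_{t-1}^{-1}\in\mathcal K,\qquad
\mu_c(z)=\big(\mathrm{Re}[qzF_r]\big)^2 .
$$

Moving all the factors $\beta$ to the left shows that the record has probability

$$
p_a(c)=4\cdot4^{-n}\,\mu_c\Big(\sum_ta_td_t\Big). \tag{E2}
$$

The four quaternions $zF_r$, for $z\in\mathcal K$, are orthonormal. Hence $\mu_c$ is a probability distribution on $\mathcal K$.

These quaternions lie in the binary octahedral group. Up to order and signs, their coordinates are $(1,0,0,0)$, $(1,1,0,0)/\sqrt2$ or $(1,1,1,1)/2$. The integers $1,2,3,5$ are distinct and have odd sum, so $\mu_c(z)\ge1/156$.

Let $\mathcal N$ be convolution on $\mathbb F_2^2$ with two independent flips of probability $\eta=10^{-3}$, and put $\nu_c=\mathcal N^{-1}\mu_c$. The one-bit inverse differs from the identity by $2\eta/(1-2\eta)$ in the $\ell_\infty$ operator norm. Therefore

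$$
\|\nu_c-\mu_c\|_\infty\le(1-2\eta)^{-2}-1<1/156 .
$$

Thus $\nu_c$ is also a probability distribution. Its entries are rational and can be computed without knowing $a$.

The reduction has three steps.

1. Combine two LPN samples into independent uniform $d_1,\dots,d_r\in\mathbb F_2^2$ and a label $y=\sum_ta_td_t+e$, where $e$ consists of the two noise bits.
2. For $t=1,\dots,r$, choose $c^{(t)}$ uniformly among the 16 triples with $F_{t-1}\beta(c^{(t)})F_{t-1}^{-1}=d_t$.
3. Output $c$ with probability $\nu_c(y)$. Otherwise, start again.

After step 2, $c$ is uniform, determines all the $d_t$, and is independent of $e$. One attempt therefore outputs $c$ with probability

$$
4^{-n}(\mathcal N\nu_c)\Big(\sum_ta_td_t\Big)=\tfrac14\,p_a(c),
$$

by Eq. (E2). The outputs are exact independent snapshots of $\psi_a$, and each costs eight LPN samples on average.

Run the assumed learner on these snapshots. If its normalized output has squared overlap at least $2/3$ with $\psi_a$, Eq. (E1) gives $\sigma_t\langle Y_{t1}Y_{t2}\rangle\ge1/3$ for every $t$. These expectations are computable in polynomial time from an MPS, and their signs reveal $a$. This proves (c). ∎
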